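# Does it Add Up? A Short Proof of Value Function Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved several tasks would like to solve their mixtures for free. Van Niekerk, James, Earle and Rosman showed that this is possible in entropy-regularised reinforcement learning, when the dynamics are deterministic and the tasks differ only in their terminal rewards. We prove their theorem directly from the definition of value, using one telescoping sum and one application of Jensen's inequality. The proof needs neither an optimality equation nor an optimal policy. It holds on general state spaces and assumes only that some policy is proper.

## 1. Introduction

Agents that face many tasks cannot afford to learn each one from scratch. An appealing alternative is to keep a library of value functions and assemble new solutions from old ones. Since this is rarely exact, it is worth understanding the cases in which it is.

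Todorov (2009a) found such a case in linearly-solvable control, where exponentiated value functions combine linearly. Van Niekerk et al. (2018, Theorem 2; see also 2019) extended this to total-reward, entropy-regularised reinforcement learning (RL) on Borel state spaces. They observe that the soft Bellman equation becomes linear after exponentiation.

That observation is short, but it concerns solutions of an equation. To apply it to optimal values, one must know that these solve the equation and that the solution is unique. Without discounting, this is the difficult part. It is supplied by their Theorem 1, whose proof is indicated by reference to the stochastic shortest path theory of Bertsekas & Tsitsiklis (1991) and James & Collins (2006). Adamczyk et al. (2023, Theorem 5.1) give a second proof of composition, which allows unnormalised weights. It is set in a finite horizon, in a framework where optimal values are given by the soft Bellman equation.

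A related line of work writes the exponentiated optimal value as a sum over trajectories (Kappen, 2005; Todorov, 2009b). Versions are known for optimisation over arbitrary probability measures (Dupuis & Ellis, 1997; Bierkens & Kappen, 2014), and for flow networks on finite graphs with cycles (Morozov et al., 2025). Such a formula makes composition evident, since composition holds term by term. These versions do not directly cover the present problem, in which policies must be stationary, need not terminate, and are scored by a limit superior.

Our contribution is a short direct proof of the formula in this setting. Truncating the sum gives stationary policies whose values approach it. The tail of the same sum shows that unfinished trajectories can add nothing. These two steps replace the existence, uniqueness and convergence theory. They also make it unnecessary to assume that the optimal value is bounded, or that improper policies are costly. None of the results cited above is used in the proof.

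## 2. Background

We work in the setting of van Niekerk et al. (2018, Sections 2 and 4). The state space $\mathcal S$ is standard Borel, the action space $\mathcal A$ is finite, and the reward $r$ is measurable with $|r|\le M$. A Borel set $\mathcal G\subseteq\mathcal S$ of absorbing states leads to an additional virtual state $g$, where the reward is zero. The dynamics are deterministic. The next state is a measurable function $f(s,a)$, which equals $g$ exactly when $s\in\mathcal G\cup\{g\}$.

A *policy* is a Markov kernel $s\mapsto\pi_s$ from states to actions, so all policies are stationary. We write $P^\pi_s$ and $\mathbb E^\pi_s$ for probability and expectation over trajectories $(s_0,a_0,s_1,\dots)$ that start at $s$ and follow $\pi$. The notation $\mathbb E[X;B]$ means $\mathbb E[X\mathbf 1_B]$. Let

$$
T=\inf\{t:s_t=g\},\qquad R_n=\sum_{t<n}r(s_t,a_t).
$$

A trajectory *terminates* if $T<\infty$, and its *return* is then $R=R_T$. A terminating trajectory that starts in $\mathcal S$ visits $\mathcal G$ exactly once.

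**Definition 1.** A policy $\pi$ is *proper* if $\sup_s\mathbb E^\pi_s[T]<\infty$.

This is the definition of van Niekerk et al., with $g$ counted as absorbed.

### 2.1 Entropy-Regularised RL

Fix a temperature $\tau>0$ and a reference policy $\bar\pi$, and abbreviate $P_s^{\bar\pi},\mathbb E_s^{\bar\pi}$ to $\bar P_s,\bar{\mathbb E}_s$. At each step the agent pays the penalty $\tau\,\mathrm{KL}[\pi_s\|\bar\pi_s]$. All policies agree with $\bar\pi$ at $g$, so nothing is paid after termination.

As in van Niekerk et al. (2018, Section 2.1), the penalty is taken to be bounded. Since choosing $a$ with certainty costs $-\tau\log\bar\pi_s(a)$, this means that $\bar\pi_s(a)\ge\delta$ for some constant $\delta>0$. Section 5.2 relaxes this condition.

Writing out the KL-divergence, the $n$-step value of $\pi$ is

$$
V_{\pi,n}(s)=\mathbb E^\pi_s\left[\sum_{t<n}\left(r(s_t,a_t)-\tau\log\frac{\pi_{s_t}(a_t)}{\bar\pi_{s_t}(a_t)}\right)\right].\tag{1}
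$$

This expectation is a finite sum over action sequences. The optimal value functions are

$$
V^*(s)=\sup_\pi\,\limsup_{n\to\infty}V_{\pi,n}(s),\qquad Q^*(s,a)=r(s,a)+V^*(f(s,a)),
$$

where the supremum includes improper policies.

**Assumption 1.** Some policy is proper.

This assumption does not involve the rewards. It is implicit in the original composition theorem, whose proof invokes a theorem asserting that a proper optimal policy exists. Section 5.1 shows that composition can fail without it.

Let the integer $N$ bound the expected termination time of a proper policy. From every state, some sequence of $N$ actions must then reach $g$. Hence, with $\eta=\delta^N$,

$$
\bar P_s(T\le N)\ge\eta>0\qquad\text{for all }s.\tag{2}
$$

This is our only use of Assumption 1 or of $\delta$.

## 3. Soft Values as Sums over Trajectories

In this section we compute the optimal value of a single task.

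**Theorem 1.** *Under Assumption 1, for every state $s$,*

$$
V^*(s)=\tau\log Z(s),\qquad\text{where}\quad Z(s)=\bar{\mathbb E}_s\big[e^{R/\tau};\,T<\infty\big].
$$

*Both sides are allowed to be $+\infty$.*

*Proof.* Dividing rewards and values by $\tau$, we may take $\tau=1$. The truncated sums

$$
Z_m(s)=\bar{\mathbb E}_s\big[e^{R};\,T\le m\big]
$$

are measurable in $s$, increase to $Z(s)$, and equal $1$ at $g$. By (2), with $c=\eta e^{-NM}$,

$$
c\le Z_m\le e^{mM}\qquad\text{for }m\ge N.\tag{3}
$$

*Lower bound.* Fix $m\ge N$ and put

$$
\pi_s(a)=\bar\pi_s(a)\,\frac{e^{r(s,a)}\,Z_m(f(s,a))}{Z_{m+1}(s)}.
$$

Splitting $Z_{m+1}(s)$ according to the first action shows that these numbers sum to $1$, so $\pi$ is a policy. By (3), $\pi\ge\varepsilon\bar\pi$ for some constant $\varepsilon>0$. By (2), each block of $N$ steps therefore reaches $g$ with probability at least $\varepsilon^N\eta$, wherever it starts. Thus $P^\pi_s(s_n\ne g)\to0$.

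Since $Z_{m+1}\ge Z_m$, each summand in (1) satisfies

$$
\begin{aligned}
r(s_t,a_t)-\log\frac{\pi_{s_t}(a_t)}{\bar\pi_{s_t}(a_t)}
&=\log Z_{m+1}(s_t)-\log Z_m(s_{t+1})\\
&\ge\log Z_m(s_t)-\log Z_m(s_{t+1}).
\end{aligned}
$$

The sum telescopes, giving

$$
V_{\pi,n}(s)\ge\log Z_m(s)-\mathbb E^\pi_s[\log Z_m(s_n)].
$$

The last term tends to $0$ as $n\to\infty$, because $\log Z_m$ is bounded and vanishes at $g$. So $V^*(s)\ge\log Z_m(s)$ for every $m\ge N$, and hence $V^*(s)\ge\log Z(s)$.

*Upper bound.* We may suppose that $Z(s)<\infty$. Let $U_n=\bar{\mathbb E}_s[e^{R_n};\,T>n]$ be the weight of the unfinished trajectories. For any policy $\pi$, Jensen's inequality applied to (1) gives

$$
V_{\pi,n}(s)\le\log\mathbb E^\pi_s\left[e^{R_n}\prod_{t<n}\frac{\bar\pi_{s_t}(a_t)}{\pi_{s_t}(a_t)}\right]
\le\log\bar{\mathbb E}_s\big[e^{R_n}\big]=\log\big(Z_n(s)+U_n\big).
$$

Conditioning on the first $n$ steps and using (3),

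$$
Z_{n+N}(s)-Z_n(s)=\bar{\mathbb E}_s\big[e^{R_n}Z_N(s_n);\,T>n\big]\ge c\,U_n.
$$

The left side tends to $0$, since $Z_n(s)$ has a finite limit. Therefore $U_n\to0$, and $\limsup_nV_{\pi,n}(s)\le\log Z(s)$. ∎

The individual devices are familiar. Acting at every step on a fixed finite-horizon value is the rolling-horizon idea (Hernández-Lerma & Lasserre, 1990). The telescoping is that of potential-based shaping (Ng et al., 1999), and the Jensen step is the easy half of the Gibbs variational principle (Dupuis & Ellis, 1997).

What makes them sufficient here is that $Z_m$ counts only trajectories that have *already terminated*. It is therefore monotone in $m$, whatever the signs of the rewards, and both bounds use this.

## 4. Compositionality

Now consider tasks that share $\mathcal S,\mathcal A,f,\mathcal G,\bar\pi$ and $\tau$, and whose rewards agree outside $\mathcal G$. The following is the main theorem of van Niekerk et al. (2018).

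**Theorem 2 (Optimal Composition).** *Suppose Assumption 1 holds. Take a library of such tasks, with rewards $r_1,\dots,r_K$ and optimal $Q$-functions $Q^{*,1},\dots,Q^{*,K}$. Let $w_1,\dots,w_K\ge0$ sum to $1$. Let $r$ agree with the library rewards outside $\mathcal G$, and satisfy*

$$
r=\tau\log\sum_kw_k\,e^{r_k/\tau}\qquad\text{on }\mathcal G\times\mathcal A.
$$

*Then the optimal $Q$-function for $r$ is*

$$
Q^*=\tau\log\sum_kw_k\,e^{Q^{*,k}/\tau}\qquad\text{on }\mathcal S\times\mathcal A,
$$

*where terms of weight zero are omitted.*

*Proof.* Applying Theorem 1 at $f(s,a)$ gives

$$
e^{Q^*(s,a)/\tau}=\bar{\mathbb E}_s\big[e^{R/\tau};\,T<\infty\;\big|\;a_0=a\big].\tag{4}
$$

The same formula holds for task $k$, with its own return $R^{(k)}$. A terminating trajectory visits $\mathcal G$ once, and all the tasks give the same reward at its other steps. So on every such trajectory,

$$
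e^{R/\tau}=\sum_kw_k\,e^{R^{(k)}/\tau}.
$$

Substituting this into (4) proves the theorem. ∎

The proof never uses $\sum_kw_k=1$. It therefore also gives the extension of Adamczyk et al. (2023) to non-negative weights that are not all zero.

The low-temperature limit can be read from the same formula. We now show the temperature as a subscript. Let $Q_0(s,a)$ be the supremum of the returns of terminating trajectories that begin with $(s,a)$.

**Corollary 1.** *Under Assumption 1, $Q^*_\tau\uparrow Q_0$ as $\tau\downarrow0$ for any fixed reward. Moreover, $\max_kQ^{*,k}_\tau$ increases to the function $Q_0$ of the task with reward $\max_kr_k$.*

*Proof.* By (2), $\bar\pi$ terminates almost surely. So (4) says that $e^{Q^*_\tau(s,a)}$ is the $L^{1/\tau}$ norm of $e^R$ on a probability space. These norms increase to the essential supremum. This is $e^{Q_0(s,a)}$, because every finite action sequence has positive probability.

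For the reward $\max_kr_k$, each terminating trajectory has $R=\max_kR^{(k)}$. Exchanging this maximum with the supremum over trajectories gives the second claim. ∎

Thus composition by a maximum is exact for the unregularised problem of reaching $\mathcal G$ with the highest return.

## 5. The Role of the Assumptions

The proof is now complete. In this section we check that our assumptions give up nothing relative to the original theorem.

### 5.1 Tasks with No Proper Policy

Theorem 2 is false if Assumption 1 is deleted, even with finitely many states and bounded optimal values. Take $\tau=1$, a uniform reference policy on two actions, and $\mathcal G=\{z\}$. For $\lambda>0$, consider the following task.

| State | `Left` leads to | `Right` leads to | Reward |
|---|---|---|---|
| $s$ | $x$ | $y$ | $0$ |
| $y$ | $x$ | $x$ | $0$ |
| $x$ | $z$ | $u$ | $0$ |
| $u$ | $v$ | $v$ | $1$ |
| $v$ | $u$ | $u$ | $-1$ |
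| $z$ | $g$ | $g$ | $\log\lambda$ |

Composition would make $F(\lambda)=e^{V^*(s)}$ an affine function of $\lambda$. (To see this as a statement about $Q$-functions, add a state that leads to $s$ with reward $0$.) We show that $F$ is not affine.

*Proof.* Actions matter only at $s$ and $x$, so elsewhere it is best to follow $\bar\pi$. Let $p$ and $q$ be the probabilities of `Left` at $s$ and $x$, and let $d(p)$ be the KL-divergence of $(p,1-p)$ from the uniform distribution. The two routes enter the cycle out of phase, so

$$
\limsup_nV_{\pi,n}(s)=q\log\lambda+(1-q)\max(p,1-p)-d(p)-d(q).
$$

Maximising over $q$, and using the symmetry between $p$ and $1-p$, we get

$$
F(\lambda)=\max_{1/2\le p\le1}\ell_p(\lambda),\qquad \ell_p(\lambda)=\tfrac12e^{-d(p)}(\lambda+e^p).
$$

Since $d'(1/2)=0$, the maximum at $\lambda=1$ is attained at some $p>1/2$. The line $\ell_p$ then touches $F$ from below at $\lambda=1$ and has slope less than $1/2$. If $F$ were affine it would equal this line. That is impossible, because $F(\lambda)\ge\ell_{1/2}(\lambda)>\lambda/2$ for all $\lambda$. ∎

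### 5.2 Unbounded Penalties

Suppose that $\bar\pi_s(a)>0$ everywhere, but with no uniform lower bound. The original argument relies on a theorem that supplies a proper optimal policy with a bounded value function. Any proper policy $\pi$ whose value is at least a constant $-C$ already gives (2), so our proof covers this case too.

Indeed, let $L=\sup_s\mathbb E^\pi_s[T]$ and take an integer $N\ge2L$. Put $p=P^\pi_s(T\le N)$ and $q=\bar P_s(T\le N)$. Markov's inequality gives $p\ge1/2$.

The expected reward over any horizon is at most $ML$. The expected cumulative KL-divergence is non-decreasing in the horizon, so it never exceeds $D=(C+ML)/\tau$. At horizon $N$, it is the divergence between the laws of the first $N$ actions under $\pi$ and $\bar\pi$. The log-sum inequality now gives

$$
D\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge\frac12\log\frac1q-\log2.
$$

Hence (2) holds with $\eta=e^{-2D}/4$.

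## 6. Conclusion

Optimal value functions compose because exponentiated returns compose on each trajectory. A telescoping sum and Jensen's inequality are enough to pass from trajectories to optimal values, even with general state spaces, unbounded horizons and improper policies. The argument needs one proper policy, and no theory of Bellman equations.
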